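# Beyond Borda Scores: Range-Free, Output-Sensitive Pareto Frontier Identification in Multi-Objective LLM Arenas

Claude

*Autonomous unpublished manuscript*

## Abstract

Arenas evaluate language models through costly pairwise comparisons on several objectives. For $K$ models and $d$ objectives under the Bradley–Terry model, Shan, Ai and Ren (2026) identify the Pareto frontier with $O\big(e^{4B}d\sum_i\Delta_i^{-2}\log(Kd/\delta)\big)$ comparisons, up to iterated logarithms. Here $2B$ bounds the score range and the $\Delta_i$ are the classification gaps. We present *Cover-and-Audit Elimination (CAE)*, which removes the factor $e^{4B}$ and replaces $Kd$ inside the logarithm by the frontier size $s$. It is told neither the range, nor the gaps, nor $s$. A lower bound for heterogeneous gaps shows that the factor $\log(s/\delta)$ is necessary. We also determine the minimax complexity over instances with all gaps at least $\Delta\le\min\{1,B\}$. Up to universal constants, it equals
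$$
\frac{dK}{\Delta^2}\Big[\log\frac1\delta+\min\Big\{\log K,\ (d-1)\log\frac{2B}{\Delta}\Big\}\Big].
$$

## 1 Introduction

A model that wins most comparisons on code may lose most of them on writing. The Pareto frontier keeps these tradeoffs visible, since it discards a model only when another is better on every objective. How many human judgments are needed to find it?

Shan, Ai and Ren (2026) study this question with VB-EGE, an algorithm that compares each model with uniformly random opponents. Their upper and lower bounds differ by two factors. One is exponential in the score range, and arises because a far weaker opponent says little about two close competitors. The other is $\log(Kd)$, and arises because every score must be estimated accurately. We show that the first factor is avoidable and determine how much of the second is necessary.

### 1.1 Problem formulation

We work in the setting of Shan et al. Each of $K\ge2$ models has an unknown score vector $\theta_i\in\mathbb R^d$. A query $(i,j,r)$ compares models $i$ and $j$ on objective $r$. Given the past, $i$ wins with probability $\sigma(\theta_{i,r}-\theta_{j,r})$, where $\sigma(x)=1/(1+e^{-x})$. Define
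$$
m(i,j):=\min_{r\in[d]}(\theta_{j,r}-\theta_{i,r}),\qquad \phi_i:=\max_{j\ne i}m(i,j).
$$

**Definition 1.1 (Frontier and gaps).** The strict Pareto frontier is $\mathcal P:=\{i:\phi_i\le0\}$, and $s:=|\mathcal P|$. The classification gap of $i\notin\mathcal P$ is $\Delta_i:=\phi_i$. For $i\in\mathcal P$, it is
$$
\Delta_i:=\min_{j\ne i}\Big\{\big(-m(i,j)\big)\wedge\big[(-m(j,i))^++\phi_j^+\big]\Big\}.
$$

These are the latent gaps used by Shan et al. As in their work, all gaps are assumed positive.

**Definition 1.2 (Correctness and cost).** An algorithm $\mathsf A$ is $\delta$-correct on a class if, on each instance of the class, it stops and returns $\mathcal P$ with probability at least $1-\delta$. With $\tau$ its number of queries, let $Q_{\theta,\delta}(\mathsf A):=\inf\{T:\mathbb P_\theta(\tau\le T)\ge1-\delta\}$.

### 1.2 Our contributions

First, we give an algorithm whose gap-dependent cost does not involve the score range and contains $\log(s/\delta)$ in place of $\log(Kd/\delta)$ (Theorem 3.1). Up to a universal constant, this bound is at least as good as Theorem 3.1 of Shan et al. on every instance. On some instances CAE uses $O(K\log\log K)$ comparisons while VB-EGE uses $\Omega(K^3)$.

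Second, we prove a lower bound of order $d\sum_i\Delta_i^{-2}\log(s/\delta)$ on instances with arbitrarily heterogeneous gaps (Theorem 3.3).

Finally, we close the minimax gap up to universal constants, jointly in $K,d,B,\Delta$ and $\delta$ (Corollary 3.4).

### 1.3 Related work

**Pareto set identification.** The gaps above originate in bandits with vector feedback (Auer et al., 2016; Kone et al., 2023). The gap-dependent bounds in those papers also contain $\log(Kd/\delta)$. Shan et al. (2026), the closest work to ours, carry such bounds over to comparisons through Borda scores. Cheng et al. (2027) drop the latent scores altogether. Their a priori bound is quadratic in $K$ and requires every pair to be separated on every objective.

**Skylines from noisy comparisons.** Suppose that every comparison is correct with probability $2/3$. Groz et al. (2020) then compute the frontier with $O(dK\log(ds/\delta))$ or $O(dKs\log(s/\delta))$ queries, and the 2017 version of their paper proves a lower bound $\Omega(dK\log s)$. That assumption fails in our setting, where scores can be tied or nearly tied even when all classification gaps are large.

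**Pure exploration from pairwise comparisons.** For $d=1$, our rate agrees with the best-item bound of Ren et al. (2020), so our contribution concerns $d\ge2$. Chierichetti et al. (2026) learn a one-objective model of arbitrary range with $O(K\varepsilon^{-2}\log K)$ queries, using cluster centers. Lemma A.3 is a variant of their result, which we prove to obtain the dependence on the confidence level.

We also borrow several tools:

- backtracking search (Feige et al., 1994);
- median elimination (Even-Dar et al., 2006);
- block tournaments (Ren et al., 2020);
- threshold rules for streaming coverage (Badanidiyuru et al., 2014);
- tests with gradually relaxed thresholds (Grossman and Moshkovitz, 2016);
- repeated squaring of an output-size guess (Chan, 1996).

## 2 Cover-and-Audit Elimination (CAE)

CAE shrinks the set of models to a small superset of $\mathcal P$ and then classifies the survivors. An audit detects when its guess for $s$ is too small.

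**Notation.** Write $[x]_a$ for $x$ clipped to $[-a,a]$, and set $\max\varnothing=-\infty$ and $\rho_t:=2^{-t}/10$. All implied constants are universal, and $C_0,C_1,C_2$ are sufficiently large universal constants. The parameter $q$ is always an integer at least $2$. When a set is split into blocks of a given size, the last block may be smaller. Every call uses fresh comparisons, so its guarantees hold conditionally on the past.

### 2.1 Estimating margins within a block

All comparisons are made by a routine $\mathrm{Margins}(J,\rho,\eta)$, constructed in Lemma A.4. For $\rho\le1$ and $\eta\le1/2$, it always uses
$$
O\big(d|J|\rho^{-2}\log(|J|/\eta)\big) \tag{1}
$$
comparisons and returns estimates $\widehat m(i,j)$ for all $i,j\in J$. With probability at least $1-\eta$ it is *accurate*, meaning that $|\widehat m(i,j)-[m(i,j)]_1|\le\rho$ for all pairs. The logarithm in (1) involves neither $K$ nor $d$, so we apply the routine only to small sets.

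### 2.2 Thinning by a small cover

For $\varepsilon\le1/2$, the routine $\mathrm{Thin}(A,\varepsilon,q)$ looks for a few models that dominate most $y\in A$ with $\phi_y\ge\varepsilon$. Put $n=|A|$, $\rho=\varepsilon/10$ and $\gamma=1/(256q)$.

If $n<q^8$, it calls $\mathrm{Margins}(A,\rho,q^{-3})$ and removes every $y$ with $\max_{j\in A}\widehat m(y,j)\ge3\rho$. Otherwise it splits $A$ into blocks of size $q^3$ and proceeds as follows.

For $u\in[0,3]$, call $j$ *$u$-useful for $S$* if at least a fraction $(4-u)\gamma$ of the models $y\in A$ satisfy
$$
m(y,j)\ge(10-u)\rho\quad\text{and}\quad\max_{l\in S}m(y,l)<(4+u)\rho. \tag{2}
$$
Usefulness is preserved when $u$ increases or $S$ shrinks. Set
$$
u_\ell=3(1-2^{-\ell}),\quad e_\ell=\tfrac12(u_\ell-u_{\ell-1}),\quad \eta_\ell=q^{-4}2^{-10\ell},\quad L=\lceil\tfrac1{10}\log_2n\rceil .
$$

**Stage $\ell$ on a block $J$.** Draw $\lceil(\gamma e_\ell)^{-2}\log(4q^3/\eta_\ell)\rceil$ independent uniform members of $A$. Call Margins on the union of $J$, $S$ and the draws, with parameters $(e_\ell\rho,\eta_\ell/2)$. Let $u=u_{\ell-1}+e_\ell$. A model $j\in J$ *passes* if at least a fraction $(4-u)\gamma$ of the draws satisfy (2) with $\widehat m$ in place of $m$.

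**Scan.** Start with $S=\varnothing$ and visit the blocks in order. A *round* runs stages $1,\dots,L$ on the current block. As soon as no model passes a stage, the block is dismissed. If some model passes stage $L$, one such model is added to $S$ and a new round starts on the same block. The scan is cut off if it would exceed $256q$ additions or $C_0dn\varepsilon^{-2}\log q$ comparisons.

**Filter.** For each block $J$, call $\mathrm{Margins}(J\cup S,\rho,q^{-3})$ and remove every $y\in J$ with $\max_{l\in S}\widehat m(y,l)\ge3\rho$.

In both cases Thin returns the models that were not removed.

### 2.3 Classifying a few models

For $|R|\le32q$, the routine $\mathrm{Classify}(R,q)$ determines the status of the members of $R$ in the full instance. It keeps a set of unresolved models and a pool of possible dominators, initially $U_1=R$ and $W_1=[K]$. While $U_t\ne\varnothing$, phase $t$ performs three steps with $\zeta_t=(qt)^{-3}$.

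1. **Tournament.** Start from $W^1=W_t$. In round $\ell$, split $W^\ell$ into blocks $J$ of size $16|U_t|$ and call $\mathrm{Margins}(J\cup U_t,\rho_t2^{-\ell-2},\zeta_t2^{-\ell})$ on each. If there is at most one block, end the tournament with $\widehat\phi_x=\max_{j\in W^\ell\setminus\{x\}}\widehat m(x,j)$ for $x\in U_t$. Otherwise form $W^{\ell+1}$ by keeping, for each $J$ and each $x\in U_t$, one maximizer of $\widehat m(x,\cdot)$ over $J\setminus\{x\}$.
2. **Label.** Let $U_{t+1}=\{x\in U_t:|\widehat\phi_x|<2\rho_t\}$. Label each other $x\in U_t$ as Pareto if $\widehat\phi_x<0$, and as dominated otherwise.
3. **Prune.** Split $W_t$ into blocks $J$ of size $|U_t|$ and call $\mathrm{Margins}(J\cup U_t,\rho_t,\zeta_t)$ on each. Keep $j\in J$ in $W_{t+1}$ if $\widehat m(x,j)\ge-4\rho_t$ for some $x\in U_{t+1}\setminus\{j\}$.

After the routine stops, all later sets $U_t$ are empty.

### 2.4 Adapting to the frontier size

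Thinning can stall for two reasons. The survivors may have small gaps, or $q$ may be too small, so that frontier models were lost or left out of the cover. CAE tells these cases apart by sampling survivors in proportion to their cost and classifying them against the full instance.

**Algorithm 1: $\mathrm{CAE}(\delta)$.** Initialize $h=4K$ and $q=\lceil C_1/\delta\rceil$. Repeat the following *trial*. Set $A_1=[K]$, and for $t=1,2,\dots$:

1. **Exit.** If $|A_t|\le32q$, return the models labeled Pareto by $\mathrm{Classify}(A_t,q)$.
2. **Audit.** If $t\le q$ and $M_t:=\sum_{v\le t}4^v|A_v|>h$, end the trial as follows.
   - Draw $q$ independent pairs $(x,v)$ with $v\le t$ and $x\in A_v$, giving each pair probability $4^v/M_t$.
   - Run the first $q$ phases of $\mathrm{Classify}(R,q)$ on the set $R$ of sampled models, with a cap of $dh\log q$ comparisons.
   - If the cap is hit, or if at least half of the draws satisfy $x\in U_v$, set $(h,q)\gets(2h,q+1)$. Otherwise set $q\gets q^2$.
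3. **Thin.** Set $A_{t+1}=\mathrm{Thin}(A_t,\rho_t,qt)$. If the phases $t>q$ of this trial would together exceed $C_2dh\log q$ comparisons, interrupt the trial and set $q\gets q^2$.

## 3 Theoretical guarantees

Let $\Theta_{B,d}$ be the class of instances whose scores span at most $2B$ on each objective. Let $\Theta_{B,d}(\Delta,k)$ be the subclass with all gaps at least $\Delta$ and with $s\le k$. The choice $k=K$ gives the gap-separated class of Shan et al. Whenever this subclass appears, we assume $0<\Delta\le\min\{1,B\}$, $2\le k\le K$ and $0<\delta\le1/4$, and we write
$$
k^*:=\min\{k,(2B/\Delta)^{d-1}\}.
$$

### 3.1 Upper bound

**Theorem 3.1 (Range-free, output-sensitive upper bound).** *There is a universal constant $C$ with the following property. Let $\theta\in(\mathbb R^d)^K$ have positive gaps, let $\bar\Delta_i=\Delta_i\wedge1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, $\mathrm{CAE}(\delta)$ returns $\mathcal P$ and*
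$$
\tau\le C\,d\sum_{i=1}^K\frac1{\bar\Delta_i^2}\log\frac{2s\log(e/\bar\Delta_i)}{\delta}.
$$

For comparison, put $\kappa_B=\sigma(2B)(1-\sigma(2B))\asymp e^{-2B}$. The bound of Shan et al. on $\Theta_{B,d}$ is
$$
dK+128d\sum_{i=1}^K\frac{1}{(\kappa_B\Delta_i)^2}\log\frac{4Kd\,\lceil\log_2(8/(\kappa_B\Delta_i))\rceil^2}{\delta}.
$$
Since $\Delta_i\le2B$, we have $\kappa_B\Delta_i\le\bar\Delta_i$. Our bound is therefore at most a constant times theirs, term by term.

The iterated logarithm disappears when a lower bound on the gaps is supplied.

**Proposition 3.2 (Known separation).** *Some algorithm that is $\delta$-correct on $\Theta_{B,d}(\Delta,k)$ has $Q_{\theta,\delta}=O\big(dK\Delta^{-2}\log(k^*/\delta)\big)$ throughout this class.*

### 3.2 Lower bound

Define $\mathbf Q_{B,d}(\Delta,\delta;k):=\inf_{\mathsf A}\sup_{\theta\in\Theta_{B,d}(\Delta,k)}Q_{\theta,\delta}(\mathsf A)$, where the infimum is over algorithms that are $\delta$-correct on this class.

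**Theorem 3.3 (Lower bounds).** *Let $0<\delta\le1/4$.*

*(a) Let $d\ge2$, $g\ge1$, $0<a_1\le\dots\le a_n\le1$ and $K=g(n+1)$. Consider the instances with $g\le s\le2g$ whose gaps consist of $g$ copies of the list $(a_1,a_1,a_2,\dots,a_n)$. Every algorithm that is $\delta$-correct on these instances satisfies, on one of them,*
$$
Q_{\theta,\delta}\ge\frac d{120}\sum_{i=1}^K\frac1{\Delta_i^2}\log\frac s\delta .
$$

*(b) $\mathbf Q_{B,d}(\Delta,\delta;k)=\Omega\big(dK\Delta^{-2}\log(k^*/\delta)\big)$.*

Part (a) matches Theorem 3.1 except for the iterated logarithm. The proof extends the hard instance of Shan et al., in which one raised score makes a dominated model Pareto. We hide such scores in about half of $g$ separate groups. Overlooking any one of them is an error, so on average each can be overlooked with probability only $O(\delta/g)$.

Proposition 3.2 and Theorem 3.3(b) together give the minimax rate.

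**Corollary 3.4 (Exact minimax order).** *We have $\mathbf Q_{B,d}(\Delta,\delta;k)\asymp dK\Delta^{-2}\log(k^*/\delta)$. In particular,*
$$
\mathbf Q_{B,d}(\Delta,\delta;K)\asymp\frac{dK}{\Delta^2}\Big[\log\frac1\delta+\min\Big\{\log K,\ (d-1)\log\frac{2B}\Delta\Big\}\Big].
$$

## 4 Comparison with VB-EGE

A sharper analysis of VB-EGE could not give Theorem 3.1. The reason is that Borda scores can shrink a gap by a factor of $K$, as Ren et al. (2020) also noted.

**Proposition 4.1.** *Let $d=1$, $K\ge3$, $\theta_1=0$, $\theta_2=-K^{-1/2}$, and $\theta_i=-1-\log K$ for $i\ge3$. With probability at least $1-\delta$, VB-EGE with its default constants uses at least $2K^3/9$ comparisons. The bound of Theorem 3.1 on this instance is $O\big(K\log(2\log(eK)/\delta)\big)$.*

## 5 Limitations and future work

Our results are theoretical. The constants in CAE are large, and we do not claim that it beats VB-EGE at the size of current arenas. Our lower bounds do not cover the iterated logarithm in Theorem 3.1. They are also worst-case over instances with given gaps, and particular instances may be easier. Finally, the margin estimator uses the known logistic link, and an extension to unknown links would be useful.

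## References

- Auer, P., Chiang, C.-K., Ortner, R., and Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., and Krause, A. (2014). Streaming submodular maximization: Massive data summarization on the fly. *KDD*.
- Chan, T. M. (1996). Optimal output-sensitive convex hull algorithms in two and three dimensions. *Discrete Comput. Geom.* 16.
- Cheng, J., Lai, S., Xie, T., and Huang, X. (2027). Multi-objective dueling bandits for fixed-confidence Pareto set identification. arXiv:2612.43351.
- Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. (2026). Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
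- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.* 23.
- Grossman, O., and Moshkovitz, D. (2016). Amplification and derandomization without slowdown. *FOCS*; arXiv:1509.08123.
- Groz, B., Mallmann-Trenn, F., Mathieu, C., and Verdugo, V. (2020). Skyline computation with noisy comparisons. *IWOCA*; arXiv:1710.02058.
- Kone, C., Kaufmann, E., and Richert, L. (2023). Adaptive algorithms for relaxed Pareto set identification. *NeurIPS*.
- Ren, W., Liu, J., and Shroff, N. B. (2020). The sample complexity of best-$k$ items selection from pairwise comparisons. *ICML*.
- Shan, L. T., Ai, J., and Ren, Z. (2026). Beyond scalar leaderboards: Adaptive sampling for Pareto frontier identification in multi-objective LLM arenas. arXiv:2610.27447.

## A Technical proofs

### A.1 Supporting results

#### A.1.1 Properties of the classification gaps

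**Lemma A.1.**

1. *If $i\notin\mathcal P$, then $m(i,p)=\phi_i$ for some $p\in\mathcal P$.*
2. *For all $i$, $\phi_i\le\Delta_i\le|\phi_i|$.*
3. *For all $x\ne j$, $\Delta_j\le\phi_x^++(-m(x,j))^+$.*
4. *If $|\phi_i|\ge\Delta>0$ for all $i$, then all gaps are at least $\Delta$.*

*Proof.* We use $m(i,l)\ge m(i,j)+m(j,l)$, which follows from the definition of $m$.

(1) If a maximizer of $m(i,\cdot)$ were dominated, its dominator would give a larger margin.

(2) For $i\notin\mathcal P$ both inequalities are equalities. For $i\in\mathcal P$, we have $0\le\Delta_i\le\min_{j\ne i}(-m(i,j))=-\phi_i$.

(3) For $j\in\mathcal P$ this follows from the definition. Otherwise take $p$ with $m(j,p)=\Delta_j$. Then $m(x,j)+\Delta_j\le m(x,p)\le\phi_x^+$, also when $p=x$.

(4) For $i\in\mathcal P$ and $j\neq i$, the two terms in Definition 1.1 are at least $|\phi_i|$ and $|\phi_j|$, respectively. ∎

Define
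$$
t_i:=\min\{t\in\mathbb Z:t\ge3,\ 2^{-t}\le\Delta_i\},\qquad H:=\sum_i4^{t_i},\qquad G:=\sum_i4^{t_i}\log t_i,
$$
and $N_t:=|\{i:t_i\ge t\}|$. Note that $\Delta_i<2^{-t}$ implies $t_i\ge t+1$.

**Lemma A.2 (Summation over phases).** *If a nonnegative sequence satisfies $n_1\le2K$ and $n_{t+1}\le2N_{t+1}+n_t/16$, then*
$$
\sum_tn_t4^t\le8H,\qquad\sum_tn_t4^t\log(qt)\le8(H\log q+G).
$$

*Proof.* Both weight sequences $w_t=4^t$ and $w_t=4^t\log(qt)$ satisfy $2w_t\le w_{t+1}\le8w_t$. Any finite partial sum $\Sigma$ of $\sum_t n_tw_t$ therefore obeys $\Sigma\le2\sum_tN_tw_t+\Sigma/2$. Moreover, $\sum_tN_tw_t=\sum_i\sum_{t\le t_i}w_t\le2\sum_iw_{t_i}$. ∎

#### A.1.2 The margin estimator

**Lemma A.3 (One objective).** *Fix an objective, $n$ models, $\rho\le1$ and $\eta\le1/2$. Using $O(n\rho^{-2}\log(n/\eta))$ comparisons, one can estimate all the differences $[\theta_j-\theta_i]_1$ to within $\rho$, with probability at least $1-\eta$.*

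*Proof.* We suppress the objective and simulate self-comparisons by fair coins. Each search or direct estimate below is given failure probability $\zeta$.

*Direct estimates.* Compare $x$ with $a$ a total of $O(\rho^{-2}\log(1/\zeta))$ times. Clip the win rate to $[\sigma(-3),\sigma(3)]$ and apply $\sigma^{-1}$, which is Lipschitz on that interval. By Hoeffding's inequality, this estimates $[\theta_x-\theta_a]_3$ to within $\rho/2$.

*Search.* Suppose a sorted list of at most $n$ models has no score at distance less than $1/2$ from $\theta_x$. We find the number $z$ of its members below $x$. Any question of the form "is $z\ge c$?" is either trivial or answered by one comparison, correctly with probability at least $\sigma(1/2)$.

Let $\lambda=\lceil\log_2(n+1)\rceil$, and walk from the root of the infinite tree of half-open dyadic subintervals of $[0,2^\lambda)$. At each node, ask about its two endpoints and its midpoint. Majorities of $O(1)$ comparisons make all three answers correct with probability at least $0.9$. Move to the parent if the answers place $z$ outside the node, and otherwise to the indicated child.

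Let the potential be twice the depth of the deepest ancestor containing $z$ (possibly the node itself), minus the depth of the node. A correct step raises it by one, and any step lowers it by at most one. By the Azuma–Hoeffding inequality, it is at least $\lambda$ after $O(\log(n/\zeta))$ steps, with probability at least $1-\zeta$. The node then lies in $[z,z+1)$ and reveals $z$.

*Locating a model.* Let $a_1,a_2,\dots$ be a list of *anchors* whose scores increase in steps of at least $1$. At most one anchor is at distance less than $1/2$ from $\theta_x$. The search is therefore valid on the odd-indexed or the even-indexed sublist, and we run it on both.

For each output $z$, make direct estimates against the anchors in the *window* $\{a_l:|l-2z|\le5\}$. For every other anchor, copy the estimate at the nearest index that belongs to a window. For the valid search, anchors with $l\ge2z+5$ lie at least $3$ above $x$, and those with $l\le2z-5$ lie at least $3$ below. Each copy is thus taken from an anchor with the same clipped difference. We obtain estimates $D(x,a)$ within $\rho/2$ of $[\theta_x-\theta_a]_3$ for all anchors $a$, at cost $O(\rho^{-2}\log(n/\zeta))$.

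*Two passes.* Make the first model an anchor and locate the others in turn. If $|D(x,a)|\ge3/2$ for all anchors, then $x$ is at distance at least $1$ from each, and the signs give its position. In that case insert it as an anchor. Otherwise record an anchor $a(x)$ with $|D(x,a(x))|<3/2$, so that $|\theta_x-\theta_{a(x)}|\le2$. For anchors, set $a(x)=x$.

Locate all models again against the final list, and output $[D(j,a(i))-D(i,a(i))]_1$. Since $[[y]_3-v]_1=[y-v]_1$ whenever $|v|\le2$, the error is at most $\rho$. There are $O(n)$ searches and direct estimates, so $\zeta\asymp\eta/n$ suffices. ∎

**Lemma A.4 (All objectives).** *A routine Margins with the guarantees of Section 2.1 exists.*

*Proof.* Set $\widehat m(i,i)=0$ and assume $n=|J|\ge2$. Let $\zeta=\eta/(3n^2)$ and $b=\lfloor d/n^2\rfloor<d$. Apply Lemma A.3 to each objective with failure probability $\zeta$, and call an objective *bad* if its run fails.

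By Markov's inequality, more than $b$ objectives are bad with probability at most $d\zeta/(b+1)\le\eta/3$. For each ordered pair, fix an objective $r_{ij}$ attaining $m(i,j)$. Some $r_{ij}$ is bad with probability at most $\eta/3$. Assume that neither event occurs.

For each pair, let $V$ consist of the $b$ objectives with the smallest estimates of $[\theta_{j,r}-\theta_{i,r}]_1$, and let $v$ be the next smallest estimate. If $b=0$, set $w=\infty$.

If $b\ge1$, we use median elimination (Even-Dar et al., 2006). Given $b$ Bernoulli arms, it takes $O(b\alpha^{-2}\log(1/\zeta))$ samples and, with probability at least $1-\zeta/2$, returns an arm whose mean is within $\alpha$ of the largest. Apply it to the outcomes "$i$ beats $j$ on $r$" for $r\in V$, with $\alpha$ a small constant multiple of $\rho$. Then make a direct estimate on the selected objective. The map $p\mapsto[\sigma^{-1}(1-p)]_1$ is nonincreasing and Lipschitz. With probability at least $1-\zeta$, we therefore obtain a value $w$ within $\rho$ of $\min_{r\in V}[\theta_{j,r}-\theta_{i,r}]_1$. Over all pairs, this step fails with probability at most $\eta/3$ and costs $O(d\rho^{-2}\log(n/\eta))$.

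Output $\widehat m(i,j)=v\wedge w$, and write $\mu=[m(i,j)]_1$. We have $w\ge\mu-\rho$. One of the $b+1$ smallest estimates comes from a good objective, so also $v\ge\mu-\rho$. If $r_{ij}\in V$, then $w\le\mu+\rho$. Otherwise $v\le\mu+\rho$. ∎

#### A.1.3 High-probability analysis of the subroutines

**Lemma A.5 (Thinning).** *$\mathrm{Thin}(A,\varepsilon,q)$ always uses $O(d|A|\varepsilon^{-2}\log q)$ comparisons. Moreover:*

*(a) Each $y\in A$ with $\phi_y<\varepsilon/5$ is removed with probability at most $q^{-3}$.*

*(b) If $\mathcal P\subseteq A$ and $s\le q$, then with probability $1-O(q^{-3})$ at most $|A|/32$ survivors have $\phi_y\ge\varepsilon$.*

*Proof.* The cost bound follows from (1), the cap on the scan, and $|S|\le256q$. An accurate call removes $y$ only if $m(y,l)\ge2\rho>0$ for some $l$, which gives (a). If $n<q^8$, part (b) follows from accuracy and Lemma A.1(1). Assume from now on that $n\ge q^8$.

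*One stage.* Suppose the Margins call in stage $\ell$ is accurate. Then the draws counted for $j$ include all those satisfying (2) with $u_{\ell-1}$, and only those satisfying it with $u_\ell$. Apply Hoeffding's inequality, with one-sided deviation $\gamma e_\ell$, to these two sets for each of the at most $q^3$ models $j$. With probability at least $1-\eta_\ell$, the stage is *correct*: every $u_{\ell-1}$-useful model of the block passes, and only $u_\ell$-useful models pass.

The stage involves $O(q^34^\ell\ell)$ models. By (1) it costs $O(16^\ell\ell^2D)=O(32^\ell D)$, where $D=dq^3\varepsilon^{-2}\log q$.

*The scan is not cut off.* Consider the scan with only its cap on additions. It has $O(n/q^3)$ rounds. Since $\eta_L\le q^{-4}/n$, every execution of stage $L$ is correct with probability $1-O(q^{-4})$. Each added model is then $3$-useful, so it enlarges the set $\{y\in A:\max_{l\in S}m(y,l)\ge7\rho\}$ by at least $\gamma n$. Hence at most $1/\gamma=256q$ additions are attempted.

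To bound the comparisons, we distinguish three kinds of rounds.

- A round that dismisses its block at stage 1 costs $O(D)$.
- Rounds in which a model passes stage $L$ cost $O(q\,32^LD)=O(q\sqrt n\,D)$ in total. This is $O(Dn/q^3)$ because $n\ge q^8$.
- A dismissal at stage $\ell\ge2$ requires stage $\ell-1$ or stage $\ell$ to be incorrect. Such dismissals contribute an expected cost of $\sum_{\ell\ge2}2\eta_{\ell-1}\,O(32^\ell D)=O(q^{-4}D)$ per round.

By Markov's inequality, the total cost is $O(Dn/q^3)=O(dn\varepsilon^{-2}\log q)$ with probability $1-O(q^{-4})$. For large $C_0$, the cap on comparisons is then not reached.

*Coverage.* At most $q$ blocks contain a frontier model, and they receive $O(q)$ rounds in total. All stages of these rounds are correct with probability $1-O(q^{-3})$. In that case no $p\in\mathcal P$ is $0$-useful when its block is dismissed, and so none is $0$-useful for the final $S$.

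Every $y$ with $\phi_y\ge\varepsilon$ has $m(y,p)\ge10\rho$ for some $p\in\mathcal P$. Therefore all but $4\gamma sn\le n/64$ of these models satisfy $\max_{l\in S}m(y,l)\ge4\rho$. The filter removes each of those whose block receives an accurate call. By Markov's inequality, the inaccurate blocks contain more than $n/64$ models with probability at most $64q^{-3}$. ∎

**Lemma A.6 (Classification).** *Let $|R|\le32q$. Whatever the value of $s$, the following statements hold together with probability $1-O(q^{-2})$.*

*(a) $\mathrm{Classify}(R,q)$ stops and labels every member of $R$ correctly.*

*(b) If $x\in U_t$, then $t\le t_x$. If $x\in R$ and $|\phi_x|<\rho_t$, then $x\in U_{t+1}$.*

*(c) The total cost is $O(d(H\log q+G))$, and the first $q$ phases cost $O(dH\log q)$.*

*Proof.* For each $x$, fix $w(x)\ne x$ attaining $\phi_x$. We maintain the invariant that $w(x)\in W_t$ for all $x\in U_t$. It holds for $t=1$.

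In phase $t$, we require three events:

- For every $x\in U_t$ and every tournament round, the call on the block containing a fixed true maximizer of $m(x,\cdot)$ over $W^\ell\setminus\{x\}$ is accurate.
- For every $x\in U_t$, the pruning call on the block containing $w(x)$ is accurate.
- The inaccurate pruning blocks contain at most $|W_t|/16$ models.

By union bounds and Markov's inequality, these fail with probability at most $(2|U_t|+16)\zeta_t=O(q^{-2}t^{-3})$. We assume they hold in every phase.

Round $\ell$ lowers the best remaining clipped margin of $x$ by at most $\rho_t2^{-\ell-1}$. Hence $|\widehat\phi_x-[\phi_x]_1|\le\rho_t$. It follows that all labels are correct and that a model with $|\phi_x|<\rho_t$ stays unresolved through phase $t$. Also, each $x\in U_{t+1}$ has $\Delta_x\le|\phi_x|<3\rho_t$, so $t_x\ge t+1$. For such $x$ we have $m(x,w(x))>-3\rho_t$, so pruning keeps $w(x)$. This proves the invariant, (a) and (b).

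A model $j$ kept by an accurate pruning call has $m(x,j)\ge-5\rho_t$ for some $x\in U_{t+1}\setminus\{j\}$. Lemma A.1(3) gives $\Delta_j\le8\rho_t<2^{-t}$. Thus $n_t=|W_t|+|U_t|$ satisfies the hypothesis of Lemma A.2.

It remains to bound the cost of one phase. Each nonfinal tournament round shrinks $W^\ell$ by a factor of at least $8$, and $|U_t|\le|W^{\ell-1}|$ whenever round $\ell\ge2$ occurs. The calls of round $\ell$ therefore have total size $O(8^{-\ell}n_t)$, and they cost $O(d4^{t+\ell}\ell\log(qt))$ per model. Including the pruning step, phase $t$ costs $O(dn_t4^t\log(qt))$. Lemma A.2 now gives (c), using $\log(qt)\le2\log q$ for $t\le q$. ∎

#### A.1.4 Change-of-measure tools

A *planted family* consists of $g$ groups, and possibly further models with fixed scores. Group $z$ has a leader with score vector $p_z$ and followers with score vectors $p_z-a_i\mathbf 1$ for $i\in[n]$. Fix a nonempty set $E\subseteq[n]\times[d]$. A *configuration* chooses some groups to be *occupied*. In each occupied group, it picks one $(i,r)\in E$ and raises score $r$ of follower $i$ by $2a_i$. Let $Z=\sum_{(i,r)\in E}a_i^{-2}$.

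**Lemma A.7.** *Suppose that the frontier of a configuration determines its occupied groups. Let $\mathsf A$ be $\delta$-correct on all configurations, with $\delta\le1/4$. Then some configuration has $Q_{\theta,\delta}(\mathsf A)\ge\frac{gZ}{60}\log\frac{2g}\delta$.*

*Proof.* Let $T$ be the largest of these quantiles, which we may assume is finite, and let $b=\lfloor g/2\rfloor$. Draw a configuration $\omega$ by occupying $b$ uniformly chosen groups. In each of them, independently, pick $(i,r)$ with probability $a_i^{-2}/Z$. Obtain $\omega'$ by occupying one more uniformly chosen group in the same way.

Let $F_\omega$ be the event that $\mathsf A$ returns the frontier of $\omega$ by time $T$. Then $\mathbb P_\omega(F_\omega)\ge1-2\delta\ge1/2$. Given $\omega'$, the configuration $\omega$ is uniform over $b+1$ possibilities. The corresponding events $F_\omega$ are disjoint, and each is an error under $\omega'$. Therefore
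$$
\mathbb E\,\mathbb P_{\omega'}(F_\omega)\le\frac{\delta}{b+1}.
$$

Let $\mathrm{kl}$ denote binary relative entropy. Since $\sigma'\le1/4$, we have $\mathrm{kl}(\sigma(x),\sigma(y))\le(x-y)^2/8$. Thus a comparison involving the extra raised score contributes at most $a_i^2/2$ to the divergence, and other comparisons contribute nothing.

Let $N_{z,i,r}$ count the comparisons up to time $\tau\wedge T$ that involve follower $i$ of group $z$ on objective $r$. These counts sum to at most $2T$. For the transcripts stopped at $\tau\wedge T$, the chain rule gives
$$
\mathbb E\big[\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\mid\omega\big]
\le\sum_{z\text{ unoccupied}}\ \sum_{(i,r)\in E}\frac{a_i^{-2}}{(g-b)Z}\cdot\frac{a_i^2}{2}\,\mathbb E_\omega N_{z,i,r}\le\frac{2T}{gZ}.
$$
Data processing, followed by joint convexity and monotonicity of $\mathrm{kl}$, yields $2T/(gZ)\ge\mathrm{kl}\big(\frac12,\frac\delta{b+1}\big)$.

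For $x\le1/4$ we have $\mathrm{kl}(\frac12,x)\ge\frac1{10}\log\frac1x$, because the difference is decreasing in $x$ and positive at $1/4$. Finally, $\log\frac{b+1}\delta\ge\log\frac g{2\delta}\ge\frac13\log\frac{2g}\delta$. ∎

### A.2 Proofs of main results

#### A.2.1 Proof of Theorem 3.1

Let $q^*=\max\{s,e^{2G/H}\}$. Then
$$
\sum_{i:\,t_i>q^*}4^{t_i}\le\frac{G}{\log q^*}\le\frac H2. \tag{3}
$$
Fix a trial with parameters $(h,q)$. For the analysis, continue the sequence $A_{t+1}=\mathrm{Thin}(A_t,\rho_t,qt)$ forever, so that the trial observes a prefix of it. Let $T\le\infty$ be the first $t$ with $|A_t|\le32q$. We show that each of the following claims fails with probability $O(q^{-2})$.

**Claim 1.** *If the trial exits, it returns $\mathcal P$, and its final call to Classify costs $O(d(H\log q+G))$.*

Fix $\mathcal P_0\subseteq\mathcal P$ of size $\min\{s,32q+1\}$. By Lemma A.5(a), each of its members is ever removed with probability at most $\sum_t(qt)^{-3}\le2q^{-3}$. If none is removed, then $|A_T|\le32q$ forces $\mathcal P=\mathcal P_0\subseteq A_T$. Lemma A.6 completes the claim.

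**Claim 2.** *For a universal constant $C_3\ge8$, if $h\ge C_3H$, then the trial does not double $h$.*

Only an audit can double $h$. By Lemma A.6(c), the audit does not hit its cap when $C_3$ is large. Give each pair $(x,v)$ the weight $4^v$. The pairs with $v\le t_x$ have total weight at most $2H\le M_t/4$. By Hoeffding's inequality, they make up fewer than half of the draws, except with probability $e^{-q/8}$. By Lemma A.6(b), only these pairs can satisfy $x\in U_v$.

**Claim 3.** *If $q\ge q^*$, then the trial does not square $q$.*

Since $s\le q$, with probability $1-O(q^{-2})$ no frontier model is ever removed and the conclusion of Lemma A.5(b) holds in every phase. For $t<T$ we also have $s\le|A_t|/32$. Consequently,
$$
\big|\{x\in A_{t+1}:|\phi_x|\ge\rho_t\}\big|\le|A_t|/16\qquad(t<T). \tag{4}
$$

Suppose first that an audit occurs in phase $t$, so that $t<T$. By (4), the pairs $(x,v)$ with $v\ge2$ and $|\phi_x|\ge\rho_{v-1}$ have total weight at most $\sum_{v=2}^t4^v|A_{v-1}|/16\le M_t/4$. They make up fewer than half of the draws, except with probability $e^{-q/8}$. Unless the cap is hit, Lemma A.6(b) shows that all other draws satisfy $x\in U_v$. In either case the audit doubles $h$.

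It remains to rule out an interruption in step 3. By (4) and Lemma A.1(2), $|A_{t+1}|\le N_{t+1}+|A_t|/16$ for $t<T$. By Lemmas A.2 and A.5, all phases before $T$ together cost
$$
O(d(H\log q+G))=O(dH\log q), \tag{5}
$$
where we used $\log q\ge2G/H$.

We next bound $M_q$ from below. If $1\le t\le t_i-7$, then $\phi_i\le\Delta_i<2^{1-t_i}<\rho_t/5$. By Lemma A.5(a), model $i$ therefore belongs to $A_{\max\{1,t_i-6\}}$ except with probability $2q^{-3}$. By Markov's inequality, the models for which this fails contribute at most $H/4$ to $H$, except with probability $8q^{-3}$. Together with (3), this gives $M_q\ge4^{-6}H/4$.

A trial that goes past phase $q$ has $M_q\le h$, and hence $H\le4^7h$. For large $C_2$, the cost (5) is then below $C_2dh\log q$. This proves the claim.

**Conclusion.** The parameter $q$ strictly increases from trial to trial, starting from $q_1=\lceil C_1/\delta\rceil$. The probability that any claim ever fails is at most $\sum_{q\ge q_1}O(q^{-2})$, which is at most $\delta$ for large $C_1$. Assume that none fails.

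Since $4K\le H$, Claim 2 gives $h\le2C_3H$ throughout. By (3), $H\le2K4^{q^*}$, so $h$ is doubled $O(q^*)$ times. Claim 3 then gives $q\le\max\{q_1,(q^*)^2\}+O(q^*)$ throughout. Thus there are finitely many trials, and
$$
\log q=O\big(\log(2s/\delta)+G/H\big).
$$

Apart from the final classification, each trial costs $O(dh\log q)$. Indeed, a phase $t\le q$ calls Thin only if $M_t\le h$, and both the audit and the later phases are capped. In particular, the last trial exits, and by Claim 1 it returns $\mathcal P$.

The product $h\log q$ at least doubles between trials, so the trial costs are bounded by a geometric series. Adding the final classification,
$$
\tau=O\big(d\,(H\log(2s/\delta)+G)\big).
$$
Since $2^{t_i}\le8/\bar\Delta_i$ and $t_i\le3\log(e/\bar\Delta_i)$, the theorem follows. ∎

#### A.2.2 Proof of Proposition 3.2

Distinct frontier models satisfy $m(i,j)\le-\Delta$ and $m(j,i)\le-\Delta$. They therefore differ by at least $\Delta$ on two objectives, one of which is among the first $d-1$. Cutting each of these $d-1$ ranges into half-open intervals of length $\Delta$ gives $s\le(2B/\Delta+1)^{d-1}$. Since $2B/\Delta\ge2$ and $s\le k$, we get $s\le(k^*)^2$.

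Take $q=\lceil C_1(k^*)^2/\delta\rceil$. Starting from $A_1=[K]$, set $A_{t+1}=\mathrm{Thin}(A_t,\Delta/2,qt)$ until $|A_t|\le32q$. Then call $\mathrm{Margins}(A_t,\Delta/2,q^{-2})$. Return the models $i\in A_t$ with $\widehat m(i,j)<0$ for all $j\in A_t\setminus\{i\}$.

By Lemma A.5, with probability $1-O(q^{-2})\ge1-\delta$, all of $\mathcal P$ survives, every step gives $|A_{t+1}|\le s+|A_t|/32\le|A_t|/16$, and the last call is accurate. The output is then $\mathcal P$, by Lemma A.1(1) and (2). The cost is
$$
O\Big(d\Delta^{-2}\sum_{t\ge1}16^{1-t}K\log(qt)\Big)=O\big(dK\Delta^{-2}\log(k^*/\delta)\big).\qquad∎
$$

#### A.2.3 Proof of Theorem 3.3

**(a)** Use the planted family with $p_z=(3z,-3z,0,\dots,0)$ and $E=[n]\times[d]$. Models in different groups have margins at most $-1$ in both directions. The frontier consists of the leaders and the raised followers. It therefore determines the occupied groups, and $g\le s\le2g$. The gaps are as follows.

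- An unraised follower $i$ has gap $a_i$, attained by its leader.
- For a leader, the term of Definition 1.1 for its follower $j$ equals $a_j$. Its gap is $a_1$.
- For a raised follower $i$, the term for its leader equals $a_i$. The term for another follower $j$ of its group is $(a_i+a_j)\wedge[(a_i-a_j)^++a_j]\ge a_i$. Its gap is $a_i$.

In the last two cases, the terms from other groups are at least $1$ and do not affect the minimum. Every configuration thus has the prescribed gaps, and $d\sum_i\Delta_i^{-2}\le2gZ$. Lemma A.7 gives the bound.

**(b)** Set all $a_i=\Delta$, measure scores in units of $\Delta$, and let $\beta=2B/\Delta\ge2$. We specify $g_0$ possible leaders and the *free* objectives on which a score may be raised.

- If $d=1$, take one leader with score $1$. The objective is free.
- If $d=2$, take $g_0=\lfloor(\beta+1)/3\rfloor\ge\max\{1,\beta/5\}$ leaders $(3z-2,\,3(g_0-z)+1)$, for $z\in[g_0]$. Both objectives are free.
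- If $d\ge3$, let $c=\lfloor d/3\rfloor$ and $v=\lfloor\beta\rfloor$. Take the $g_0=v^c\ge\beta^{d/10}$ leaders $(z_1,v+1-z_1,\dots,z_c,v+1-z_c,1,\dots,1)$, for $z\in[v]^c$. The last $d-2c$ objectives are free.

Use $g=\min\{g_0,\lfloor k/2\rfloor\}$ groups, each with $n=\lfloor K/g\rfloor-1\ge K/(3g)$ followers. Any leftover models are followers of the first leader that are never raised. Let $E$ consist of all pairs $(i,r)$ with $i\in[n]$ and $r$ free. All scores are then integers in $[0,\beta]$, and every unraised follower has $\phi\ge1$.

If $d=1$, the unique best model leads all others by at least one unit. It is the leader exactly when the group is unoccupied.

If $d\ge2$, we claim that every leader and every raised follower strictly exceeds each other model on some objective. For $d=2$ this follows as in (a). For $d\ge3$, a leader does so on one of the first $2c$ objectives. A raised follower exceeds every unraised model on its raised objective, and exceeds every other raised follower on one of the first $2c$ objectives. These models therefore have $\phi\le-1$ and form the frontier.

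In all cases the frontier determines the occupied groups and has size at most $2g\le k$. By Lemma A.1(4), every configuration lies in $\Theta_{B,d}(\Delta,k)$. At least $d/3$ objectives are free, so $gZ\ge dK/(9\Delta^2)$. The bounds on $g_0$ give $\log(2g)=\Omega(\log k^*)$. Lemma A.7 completes the proof. ∎

#### A.2.4 Proof of Proposition 4.1

The first two gaps equal $K^{-1/2}$ and the others exceed $1$, which gives the bound for CAE.

In phase $t$, VB-EGE estimates the Borda score $b_i=\frac1{K-1}\sum_{j\ne i}\sigma(\theta_i-\theta_j)$ of each active model from $n_t$ comparisons. It uses a confidence radius $r_t\ge(2n_t)^{-1/2}$. It removes a model only if that model's empirical classification gap in the active set exceeds $4r_t$, and it stops when one model remains. With probability at least $1-\delta$, all estimates in all phases are within $r_t$ of their means (Shan et al., 2026, lemma on uniform Borda concentration).

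Using $\sigma'\le1/4$ and $\sigma'(x)\le e^{-x}$,
$$
b_1-b_2=\frac1{K-1}\sum_{l=1}^K\big[\sigma(\theta_1-\theta_l)-\sigma(\theta_2-\theta_l)\big]\le\frac{K^{-1/2}}{K-1}\Big(\frac12+\frac{K-2}K\Big)\le3K^{-3/2}.
$$
While models 1 and 2 are both active, the empirical gap of each is at most $b_1-b_2+2r_t$. One of them must be removed before the algorithm stops. This requires $2r_t<3K^{-3/2}$, and hence $n_t\ge2K^3/9$. ∎
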